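\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathtt{dist}}
\newcommand{\Cost}{\mathbf{Cost}}
\newcommand{\Popt}{P_{\mathtt{opt}}}
\newcommand{\LL}{\mathcal{L}}

\title{Why Is Uniform Sampling Effective for Center-Based\\
Clustering with Outliers? A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering with outliers is expensive on large datasets, and the easiest remedy
is to cluster a uniform sample. Huang, Liu, and Ding proved that this works for
$k$-center/median/means clustering on ``significant'' instances, with a sample
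size independent of the input size and the dimension. In this paper, we give a
short proof of their theorems. The idea is to analyze only a prefix of the
sampled inliers and to treat the rest as outliers. One tail bound on the cost of
this prefix then replaces the cluster-by-cluster cost analysis, and a single
argument covers both of their algorithms. For $k$-means, the proof also halves
both error coefficients and raises the success probability from $(1-\eta)^3$ to
$(1-\eta)^2$.
\end{abstract}

\section{Introduction}

Center-based clustering summarizes a dataset by $k$ centers. Since a few remote
points can ruin such a summary, one often allows $z$ of the $n$ input points to
be discarded as outliers~\cite{CKMN}. Approximation algorithms for this problem
can be slow, so it is natural to run them on a small sample.

Huang, Liu, and Ding~\cite{HLD} analyzed \textbf{uniform sampling} when every
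optimal cluster is large. They considered two ways to deal with the sampled
outliers: opening extra centers, or discarding sample points. In both cases, the
resulting centers are good for the whole input with exactly $z$ points discarded.
Their main theorems, Theorems~3 and~4 of~\cite{HLD}, concern $k$-means.

The proof in~\cite{HLD} first shows that the sample resembles each optimal
cluster in both size and average cost. It then passes from the sample to the
input through two auxiliary point sets, given by a ``star shaped
transformation''. This passage is made separately for the two algorithms, and
the whole argument takes ten lemmas. The earlier paper~\cite{DHY} uses the same
argument, and we know of no other proof.

\textbf{Our contributions and key ideas.} We prove all four theorems
of~\cite{HLD}, and their $k$-median versions, from three short lemmas. The only
probabilistic tools we quote are the inequalities of Markov, Chernoff, and
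Hoeffding.

A sample is good if it has few outliers, enough points of each cluster, and a
small total inlier cost. Additional inliers help the first two requirements but
hurt the third. We remove this conflict by \textbf{keeping no more inliers than
their expected number (rounded up) and treating any surplus as outliers}. The
algorithms are unchanged, since their budget for outliers already covers this
surplus. The cost of the kept points is at most a sum of a fixed number of
independent terms, so one use of Hoeffding's inequality controls it. We need no
upper bound on the number of points sampled from a cluster, and no estimate of
the sampled cost of a cluster. Moreover, all our good events are now monotone in
the number of sampled inliers. This justifies multiplying their probabilities,
although they are dependent.

\begin{remark}
The algorithms and the notion of significance are due to~\cite{DHY,HLD}. From
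those papers we also keep Markov's inequality for the number of outliers, the
Chernoff bound for the cluster sizes, the idea of giving each sampled outlier its
own center, and the use of the triangle inequality through the optimal centers.
Bounding the sampled cost of a fixed solution by one tail inequality is standard
when there are no outliers~\cite{MOP,CS}. Lemma~\ref{lem-mono} is the simplest
case of the correlation inequality of Chebyshev and Harris~\cite{Harris}. The
factor of two that we gain comes from the usual centroid
identity~\cite{Kanungo}. What we add is the prefix argument and the common
treatment of the two algorithms.
\end{remark}

\subsection{Other related works}

\textbf{$k$-center clustering with outliers.} Gonzalez~\cite{G85} gave a
$2$-approximation without outliers, and Charikar et al.~\cite{CKMN} gave a
$3$-approximation with outliers. Charikar, O'Callaghan, and
Panigrahy~\cite{COP} used uniform sampling, at the price of discarding slightly
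more than $z$ points.

\textbf{$k$-median/means clustering with outliers.} Gupta~\cite{Gupta} studied
uniform sampling under a stronger assumption on the cluster sizes; see the
comparison in~\cite{HLD}. For clusters larger than $z$ by a constant factor,
Jiang and Zhou~\cite{JZ} recently reduced the problem to ordinary $k$-means by a
nearest-neighbor rule. Their method reads the whole input.

\textbf{Sublinear time algorithms.} Without outliers, Mishra et
al.~\cite{Mishra} and Czumaj and Sohler~\cite{CS} obtained guarantees with an
additive error. Meyerson et al.~\cite{MOP} obtained a constant factor for
$k$-median when all optimal clusters are large. Sharper results for such
instances appear in~\cite{HJL} and, under a separation assumption,
in~\cite{CK}.

\subsection{Preliminaries}

Let $P\subset\mathbb{R}^d$ have $n$ points, and let $k,z<n$ be positive
integers. Samples are drawn independently and uniformly, and their points are
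counted with multiplicity. Logarithms are natural. The index $l=1,2,\infty$
refers to $k$-median, $k$-means, and $k$-center, respectively. Write
$\dist(p,H)=\min_{h\in H}\|p-h\|$ and
\[
\Cost(X,H)=\sum_{p\in X}\dist(p,H)^l\quad(l=1,2),\qquad
\Cost(X,H)=\max_{p\in X}\dist(p,H)\quad(l=\infty).
\]

\begin{definition}[\textbf{Clustering with outliers}]
Let $\Delta^{-z}_l(P,H)$ be the minimum of $\Cost(P',H)$ over all
$P'\subset P$ of size $n-z$, divided by $n-z$ when $l\in\{1,2\}$. The goal is
to minimize $\Delta^{-z}_l(P,H)$ over sets $H\subset\mathbb{R}^d$ of $k$
centers.
\end{definition}

Fix an optimal solution, with value $\Delta^*$, centers
$O^*=\{o^*_1,\dots,o^*_k\}$, and clusters $C^*_1,\dots,C^*_k$. Thus
$\dist(p,O^*)=\|p-o^*_j\|$ for $p\in C^*_j$. The points of
$\Popt=\bigcup_j C^*_j$ are the \emph{inliers}. Let $\LL$ be the largest
diameter of a cluster. For $l\in\{1,2\}$, the center $o^*_j$ lies in the convex
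hull of $C^*_j$, since otherwise projecting it onto the hull would lower the
cost. Hence $\dist(p,O^*)\le\LL$ for every inlier $p$. For $l=2$, the center
$o^*_j$ is the mean of $C^*_j$.

\begin{definition}[\textbf{Significant instance}~\cite{HLD}]
For $\epsilon_1,\epsilon_2>0$, the instance is
$(\epsilon_1,\epsilon_2)$-significant if $z=\epsilon_2n/k$ and
$|C^*_j|\ge\epsilon_1n/k$ for all $j$.
\end{definition}

Throughout, $P$ is such an instance and $\eta,\delta,\xi\in(0,1)$.
Algorithm~\ref{alg} collects the algorithms of~\cite{HLD}: Variant~I is their
Algorithms~1 and~3, and Variant~II is their Algorithms~2 and~4. The budget $b$
is called $k'$ or $\hat z$ there; we only make its rounding explicit.

\begin{algorithm}[ht]
\caption{\textsc{Uniform Sampling with Outliers}~\cite{HLD}}
\label{alg}
\textbf{Input:} the instance $P$, an integer sample size $m$, and the parameter
$\eta$.
\begin{enumerate}
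\item Draw a sample $S$ of $m$ points from $P$, and set
$b=\lfloor\frac{zm}{\eta n}\rfloor=\lfloor\frac{\epsilon_2m}{\eta k}\rfloor$.
\item Run any $c$-approximation algorithm on $S$, either with $k+b$ centers and
no outliers (\textbf{Variant I}), or with $k$ centers and $b$ outliers
(\textbf{Variant II}).
\end{enumerate}
\textbf{Output:} the set $H$ of centers found in Step 2.
\end{algorithm}

Let $\mu_j=m|C^*_j|/n\ge\epsilon_1m/k$ be the expected size of $S\cap C^*_j$,
and let $t=\eta(1-\delta)\epsilon_1/\epsilon_2$. As in~\cite{HLD},
\textbf{we assume $t>1$ for Variant II}. By the definition of $t$,
\begin{equation}\label{eq-budget}
b\le\frac{(1-\delta)\epsilon_1m}{tk}\le\frac{(1-\delta)\mu_j}{t}
\qquad\text{for every } j.
\end{equation}

We use two standard tail bounds. The Chernoff bound~\cite[Theorem 4.5]{MU}
states that a binomial variable $X$ with mean at least $\mu$ satisfies
$\Pr[X<(1-\delta)\mu]\le e^{-\delta^2\mu/2}$. In particular, if
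$m\ge m_0:=\frac{3k}{\delta^2\epsilon_1}\log\frac{2k}{\eta}$ and $X$ has mean at
least $\mu_j$, then
\begin{equation}\label{eq-chernoff}
\Pr[X<(1-\delta)\mu_j]\le\Big(\frac{\eta}{2k}\Big)^{3/2}.
\end{equation}
Hoeffding's inequality~\cite{Hoeffding} states that the average of $s$
independent variables with values in $[0,M]$ exceeds its expectation by more
than $\xi M$ with probability at most $e^{-2s\xi^2}$.

It is convenient to generate $S$ as follows. Draw independent uniform inliers
$q_1,\dots,q_m$, and write $Q_u=\{q_1,\dots,q_u\}$. Independently, draw
$N\sim\mathrm{Bin}(m,\frac{n-z}{n})$. Let $S$ consist of $Q_N$ and $m-N$
independent uniform points of $P\setminus\Popt$, in random order. Call an event
\emph{increasing} if it is determined by $(q_1,\dots,q_m,N)$ and remains true
when $N$ is increased.

\begin{lemma}\label{lem-mono}
If $E$ is increasing, then $\Pr[E\text{ and }N\ge m-b]\ge(1-\eta)\Pr[E]$.
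\end{lemma}
\begin{proof}
The integer $m-N$ has mean $zm/n$, so $\Pr[N\ge m-b]\ge1-\eta$ by Markov's
inequality. Fix $q_1,\dots,q_m$. Each of the two events now says that $N$ reaches
some threshold, so one contains the other. The probability of both is therefore
the smaller of their probabilities, which is at least their product. Now average
over $q_1,\dots,q_m$.
\end{proof}

The next lemma is all that we use about the quality of Step 2.

\begin{lemma}\label{lem-box}
Let $R\subseteq S$ satisfy $|R|\ge m-b$, and let $T$ consist of the points of
$R$ not discarded in Step~2 (so $T=R$ in Variant I). Then
$\Cost(T,H)\le c\cdot\Cost(R,O^*)$.
\end{lemma}
\begin{proof}
Take the centers $O^*$, and either open a center at each point of $S\setminus R$
(Variant~I) or discard these points (Variant~II). Spending any remaining budget
cannot increase $\Cost$, so the optimum in Step~2 is at most $\Cost(R,O^*)$.
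Thus $H$ has cost at most $c\cdot\Cost(R,O^*)$ on the undiscarded points of $S$,
which include $T$.
\end{proof}

\section{$k$-Center clustering with outliers}

In this section $l=\infty$. The geometric argument of~\cite{HLD} is already
short here. We repeat it for completeness, with Lemma~\ref{lem-mono} supplying
the success probability. Section~\ref{sec-means} does not depend on this section.

\textbf{High-level idea.} If one sampled point of a cluster survives Step~2,
then the whole cluster is close to $H$.

\begin{theorem}\label{thm-center}
Let $m\ge\frac{k}{\epsilon_1}\log\frac{k}{\eta}$ in Variant I, or $m\ge m_0$ in
Variant II. With probability at least $(1-\eta)^2$, we have
$\Delta^{-z}_\infty(P,H)\le(c+2)\Delta^*$.
\end{theorem}

\begin{remark}
Variant I with the algorithm of Gonzalez~\cite{G85}, for which $c=2$, gives
Theorem~1 of~\cite{HLD}. Variant II gives their Theorem~2.
\end{remark}

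\begin{proof}[Proof of Theorem~\ref{thm-center}]
Let $E$ be the increasing event that $Q_N$ contains at least one point
(Variant~I), or more than $b$ points (Variant~II), of every cluster. In
Variant~I it fails with probability at most $ke^{-\epsilon_1m/k}\le\eta$. In
Variant~II it fails with probability at most $\eta$, by \eqref{eq-budget} and
\eqref{eq-chernoff}. By Lemma~\ref{lem-mono}, both $E$ and $N\ge m-b$ hold with
probability at least $(1-\eta)^2$. In that case apply Lemma~\ref{lem-box} with
$R=Q_N$. Each $C^*_j$ contains some $q\in T$, so every $p\in C^*_j$ satisfies
$\dist(p,H)\le\|p-q\|+\dist(q,H)\le(2+c)\Delta^*$.
\end{proof}

\section{$k$-Median/Means clustering with outliers}
\label{sec-means}

In this section $l\in\{1,2\}$.

\textbf{High-level idea.} We apply Lemma~\ref{lem-box} to a prefix $R$ of the
sampled inliers. Every surviving point of $R\cap C^*_j$ gives an upper bound on
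the distance from $o^*_j$ to $H$, and we average these bounds. The two variants
differ only in how many points survive.

\begin{theorem}[\textbf{Main theorem}]\label{thm-main}
Let $m\ge\max\{m_0,\frac{1}{2\xi^2\epsilon_1}\log\frac{2}{\eta}\}$. Put
$\lambda=1$ for Variant~I and $\lambda=\frac{t}{t-1}$ for Variant~II. With
probability at least $(1-\eta)^2$,
\[
\Delta^{-z}_l(P,H)\le(1+\beta)\Delta^*+\beta\xi\LL^l,
\qquad\text{where}\quad
\beta=l(1+c)\lambda\,\frac{1+\delta}{1-\delta}.
\]
\end{theorem}

\begin{remark}
For $l=2$, this implies Theorems~3 and~4 of~\cite{HLD} for all values of the
parameters. Their sample size
$\max\{m_0,\frac{k}{2\xi^2\epsilon_1(1-\delta)}\log\frac{2k}{\eta}\}$ meets our
hypothesis. In our notation their coefficients are $2+2\beta$ and $2\beta$, and
their success probability is $(1-\eta)^3$. For $l=1$, our coefficients are those
of~\cite[Appendix A.1]{HLD}.
\end{remark}

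We first construct the prefix.

\begin{lemma}\label{lem-prefix}
For $m$ as in Theorem~\ref{thm-main}, with probability at least $(1-\eta)^2$
there is a set $R\subseteq S\cap\Popt$ such that
\begin{enumerate}
\item[(i)] $|R|\ge m-b$;
\item[(ii)] $|R\cap C^*_j|\ge(1-\delta)\mu_j$ for every $j$;
\item[(iii)] $\Cost(R,O^*)\le(1+\delta)\frac{m(n-z)}{n}\,(\Delta^*+\xi\LL^l)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=m(n-z)/n$ and $s=\lceil\nu\rceil$, and take
\[
R=Q_{\min\{N,s\}}.
\]
We have $s=m-\lfloor zm/n\rfloor\ge m-b$. Also
$\nu\ge\epsilon_1m\ge\epsilon_1m_0>1/\delta$, so $s\le(1+\delta)\nu$.

Let $E$ be the event that $Q_N$ and $Q_s$ both satisfy (ii), and that $Q_s$
satisfies (iii). This event is increasing, because $s$ is fixed. If $E$ holds
and $N\ge m-b$, then $R$ satisfies (i)--(iii), since it equals $Q_N$ or $Q_s$ and
is contained in both. By Lemma~\ref{lem-mono}, it remains to show that
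$\Pr[E]\ge1-\eta$.

The counts $|Q_N\cap C^*_j|=|S\cap C^*_j|$ and $|Q_s\cap C^*_j|$ are binomial,
with means $\mu_j$ and $\mu_js/\nu\ge\mu_j$. For $k\ge2$, \eqref{eq-chernoff}
shows that some count violates (ii) with probability at most
$2k(\frac{\eta}{2k})^{3/2}\le\eta/2$. For $k=1$ only the first count is random,
and the bound $\eta/2$ holds again.

Finally, $\Cost(Q_s,O^*)$ is a sum of $s$ independent variables in $[0,\LL^l]$,
each with mean $\Delta^*$. By Hoeffding's inequality and $s\ge\epsilon_1m$, it
exceeds $s(\Delta^*+\xi\LL^l)$ with probability at most
$e^{-2s\xi^2}\le\eta/2$. As $s\le(1+\delta)\nu$, this also bounds the
probability that $Q_s$ violates (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Take $R$ from Lemma~\ref{lem-prefix} and $T$ from Lemma~\ref{lem-box}, and write
$T_j=T\cap C^*_j$. Variant~I discards no point and Variant~II discards at most
$b$. So (ii) and \eqref{eq-budget} give $|T_j|\ge(1-\delta)\mu_j/\lambda>0$,
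that is,
\[
\frac{|C^*_j|}{|T_j|}\le w:=\frac{\lambda n}{(1-\delta)m}.
\]

Assigning all of $C^*_j$ to a center $h\in H$ nearest to $o^*_j$ gives
\[
\Cost(C^*_j,H)\le\sum_{p\in C^*_j}\|p-h\|^l
\le\Cost(C^*_j,O^*)+|C^*_j|\,\dist(o^*_j,H)^l.
\]
For $l=1$ the last step is the triangle inequality. For $l=2$ it is an equality,
because $\sum_{p\in C^*_j}(p-o^*_j)=0$. Next, every $q\in T_j$ satisfies
\[
\dist(o^*_j,H)^l\le\big(\|o^*_j-q\|+\dist(q,H)\big)^l
\le l\big(\dist(q,O^*)^l+\dist(q,H)^l\big).
\]
Average this over $q\in T_j$, substitute it above, and sum over $j$:
\begin{align*}
\Cost(\Popt,H)
&\le\Cost(\Popt,O^*)+lw\big(\Cost(T,O^*)+\Cost(T,H)\big)\\
&\le(n-z)\Delta^*+lw(1+c)\,\Cost(R,O^*)
  &&\text{(by $T\subseteq R$ and Lemma~\ref{lem-box})}\\
&\le(n-z)\big(\Delta^*+\beta(\Delta^*+\xi\LL^l)\big)
  &&\text{(by (iii)).}
\end{align*}
Since $(n-z)\Delta^{-z}_l(P,H)\le\Cost(\Popt,H)$, the theorem follows.
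\end{proof}

\section{Future Work}

We have not determined the best possible coefficients in
Theorem~\ref{thm-main}. It would also be interesting to try the prefix argument
on other problems with outliers, such as subspace fitting. The proof of
Lemma~\ref{lem-prefix} uses no geometry beyond a bound on the cost of a single
inlier.

\appendix
\section{Extensions}

Neither extension is needed for the theorems above. In both, $l\in\{1,2\}$.

\subsection{Removing the additive error}

The additive term can be traded for a factor depending on $\eta$. The result is
an analogue, with outliers, of the multiplicative guarantee of~\cite{MOP}.

\begin{corollary}
If $m\ge m_0$, then $\Delta^{-z}_l(P,H)\le(1+2\beta/\eta)\Delta^*$ with
probability at least $(1-\eta)^2$.
\end{corollary}
\begin{proof}
In the last paragraph of the proof of Lemma~\ref{lem-prefix}, use Markov's
inequality instead: $\Cost(Q_s,O^*)>2s\Delta^*/\eta$ has probability at most
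$\eta/2$. The rest of the argument holds with $2\Delta^*/\eta$ in place of
$\Delta^*+\xi\LL^l$, and uses only $m\ge m_0$.
\end{proof}

\subsection{General metric spaces}

Suppose that $P$ is a finite metric space, that $O^*\subseteq P$, and that
Step~2 is $c$-approximate among solutions with centers in $S$. Three changes are
needed.

First, in the proof of Lemma~\ref{lem-box}, replace each $o^*_j$ by its nearest
point of $S$. This at most doubles its distance to any point of $S$, so $c$
becomes $2^lc$. Second, $o^*_j$ serves $C^*_j$ at least as well as any point of
$C^*_j$ does. So some point of $C^*_j$ is within $\LL$ of $o^*_j$, and all are
within $2\LL$. Third, replace the centroid identity by the triangle inequality
and $(x+y)^2\le2x^2+2y^2$. With the sample size and the probability of
Theorem~\ref{thm-main}, we obtain
\[
\Delta^{-z}_l(P,H)\le l\big((1+\beta')\Delta^*+\beta'\xi(2\LL)^l\big),
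\qquad
\beta'=l(1+2^lc)\lambda\,\frac{1+\delta}{1-\delta}.
\]

\begin{thebibliography}{99}

\bibitem{CKMN}
M.~Charikar, S.~Khuller, D.~M. Mount, and G.~Narasimhan.
Algorithms for facility location problems with outliers.
In \emph{SODA}, 2001.

\bibitem{HLD}
J.~Huang, W.~Liu, and H.~Ding.
Is simple uniform sampling effective for center-based clustering with outliers:
When and why? arXiv:2103.00558, 2021.

\bibitem{DHY}
H.~Ding, J.~Huang, and H.~Yu.
The effectiveness of uniform sampling for center-based clustering with outliers.
arXiv:1905.10143, 2019.

\bibitem{MOP}
A.~Meyerson, L.~O'Callaghan, and S.~Plotkin.
A $k$-median algorithm with running time independent of data size.
\emph{Machine Learning}, 56:61--87, 2004.

\bibitem{CS}
A.~Czumaj and C.~Sohler.
Sublinear-time approximation algorithms for clustering via random sampling.
\emph{Random Structures \& Algorithms}, 30:226--256, 2007.

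\bibitem{Harris}
T.~E. Harris.
A lower bound for the critical probability in a certain percolation process.
\emph{Proceedings of the Cambridge Philosophical Society}, 56:13--20, 1960.

\bibitem{Kanungo}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and
A.~Y. Wu.
A local search approximation algorithm for $k$-means clustering.
\emph{Computational Geometry}, 28:89--112, 2004.

\bibitem{G85}
T.~F. Gonzalez.
Clustering to minimize the maximum intercluster distance.
\emph{Theoretical Computer Science}, 38:293--306, 1985.

\bibitem{COP}
M.~Charikar, L.~O'Callaghan, and R.~Panigrahy.
Better streaming algorithms for clustering problems.
In \emph{STOC}, 2003.

\bibitem{Gupta}
S.~Gupta.
\emph{Approximation algorithms for clustering and facility location problems}.
PhD thesis, University of Illinois at Urbana-Champaign, 2018.

\bibitem{JZ}
T.~Jiang and Y.~Zhou.
Simple KNN-based outlier detection achieves robust clustering.
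arXiv:2605.07130, 2026.

\bibitem{Mishra}
N.~Mishra, D.~Oblinger, and L.~Pitt.
Sublinear time approximate clustering.
In \emph{SODA}, 2001.

\bibitem{HJL}
L.~Huang, S.~H.-C. Jiang, and J.~Lou.
The power of uniform sampling for $k$-median.
arXiv:2302.11339, 2023.

\bibitem{CK}
A.~Carmel and R.~Krauthgamer.
Coresets for $k$-means: When does uniform sampling suffice?
arXiv:2610.31491, 2026.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem{Hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\end{thebibliography}
\end{document}
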